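# HOW MUCH FICTION FORCES A LEARNER TO GENERALIZE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rewriting a corpus with invented facts can help a language model compose real facts that the rewriting model never combined. This effect has been measured through description length, but it has not been derived from it. We derive it, for every architecture and every training algorithm. For random knowledge bases, we construct a rewriting in which each statement is computed from at most one real fact. Any learner that compresses the result well answers the real $k$-hop questions, although none of them occurs in training.

For two hops we determine the best possible guarantee exactly. Suppose there are $n$ entities per layer and $K$ relations per hop, rewriting multiplies the number of facts by $\rho$, and the learner wastes $\Delta$ bits. When $\log\rho\ll K\ll n$ and $\rho\to\infty$, the optimal worst-case accuracy tends to $e^{-\theta}$ for $\theta\le1$ and to $1/(e\theta)$ for $\theta\ge1$, where $\theta=\Delta/(n\rho^2\log\rho)$. Single-fact rewriting attains this value, and no rewriting that withholds the test questions does better. For any number of hops, we determine the required amount of fiction up to a logarithmic factor.

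## 1 INTRODUCTION

Pretraining corpora now contain much text that one language model has rewritten for another (Maini et al., 2024; 2025). Park et al. (2026) describe a *rewriting-pretraining gap*: a model can produce rewrites that help a learner on a task that the model itself cannot solve. Their most surprising example is fictional. They add relations defined by an arbitrary renaming of entities, chain these relations with single real facts, and observe better accuracy on chains of two real facts.

Their theory shows that rewriting can increase the structural information, or epiplexity, of data. As they point out, the step from this information to downstream accuracy remains empirical. We therefore ask: *When does compressing rewritten data force a learner to answer questions that the rewriting never answered?*

Standard tools do not settle this question. Occam bounds turn compression into accuracy on the training distribution, but here the test questions are excluded from training by design. Analyses of implicit bias do reach such questions, but only for particular simplified networks. A general learner might fit every training statement and still fail precisely when all the facts in a chain are real.

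Our answer rests on the **cost of failing selectively**. A model that succeeds on fiction and fails on reality must record where reality might be. A rewriting can create so many plausible locations that this record becomes expensive. A learner with a short description then has to generalize. Our contributions are:

- We construct a rewriting that uses one real fact per statement and forces out-of-distribution composition in every learner with small redundancy (Proposition 4.1). For a neural network, the hypothesis concerns only its size and its training loss.
- We find the exact asymptotic minimax accuracy for two hops (Theorem 5.1). The converse allows the rewriting unlimited computation and unlimited statements, so a stronger rewriting model cannot improve the guarantee.
- We treat $k$ hops, statements with at most $s<k$ real facts, and learners that waste $\delta$ bits per fact. The necessary and sufficient expansion is $\rho^s\approx\delta\min\{n,K^{k-s}\}$, up to a logarithmic factor (Theorem 5.2).
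- We show that both invention and the rewriting of real facts are needed. We also extend the guarantee to other deduction rules, imperfect fiction, and fixed worlds (Propositions 5.3–5.5).

## 2 RELATED WORK

**Synthetic pretraining data.** The closest work is Park et al. (2026), which builds on the epiplexity of Finzi et al. (2026). We take from it the composition task, the description-length viewpoint, and the idea of chaining a real fact with invented ones. Abramov et al. (2025) and Kabra et al. (2026) also report that false or fictional data improve multi-hop reasoning. Karmim et al. (2026) find chance-level composition for entities that never occur in a compositional context.

**Provable composition.** Lin et al. (2026) prove that identity statements yield two-hop generalization in a linear embedding model with one relation per hop. Ma et al. (2026) prove a related result for reversal. Simchowitz et al. (2023) extrapolate from three blocks of a table to a fourth, as we do for two hops, but require bilinear structure. Wiedemer et al. (2023) and Ahuja & Mansouri (2024) likewise restrict the form of the predictor. Our guarantees leave the predictor unrestricted.

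**Techniques.** Lemma A.1 adapts the classical argument from code length to risk (Blumer et al., 1987; Barron & Cover, 1991). Inserting a structure without changing the law of a random instance is the idea of quiet planting (Achlioptas & Coja-Oghlan, 2008; Krzakala & Zdeborová, 2009). Our converse ends with the missing-mass estimate of Berend & Kontorovich (2012), which we reprove. Proposition 5.5 uses the randomization of Kilian (1988).

## 3 PRELIMINARIES

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

**Knowledge composition.** A *world* has layers $0,\dots,k$ of $n$ entities each, and $K$ relations for each hop $\ell=1,\dots,k$. A *slot* of hop $\ell$ pairs an entity of layer $\ell-1$ with a relation of hop $\ell$. A *fact* is a slot together with its value, which is an entity of layer $\ell$. Entities of layer $0$ are called *heads*. Unless stated otherwise, the values are independent and uniform.

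A *question* $q=(e_0,r_1,\dots,r_k)$ traces a path through $k$ facts, and its answer is the last entity on the path. The test question is uniform among the $nK^k$ questions of the world. The task of Park et al. (2026) has this shape with $k=2$, $n=500$ and $K=5$.

**MDL principle.** A corpus $Y=(X,Q)$ consists of a collection $X$ of facts and a list $Q$ of questions. Each question is stated with its answer $X(q)$. A model $p$ assigns a probability $p(X)$ to the facts and a distribution $p(\cdot\mid q)$ to each question. Models come from a countable class with a prefix-free code of lengths $|p|$. The two-part description length is

$$L(p;Y)=|p|-\log p(X)-\sum_{q\in Q}\log p(X(q)\mid q).\tag{1}$$

**Redundancy.** A *learner* is any randomized map from corpora to models $\hat p$. Its *redundancy* is

$$\mathbb E\,L(\hat p;Y)-H(X),\tag{2}$$

the number of bits it uses beyond the entropy of the facts. Its *accuracy* is the expected probability that $\hat p$ gives the correct answer to the test question. The learner and its code may depend on the rewriting procedure, but not on that procedure's random choices.

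For example, take any network whose weights occupy $P$ bits, trained in any way. Choosing $p(X)$ to be the true law of $X$ bounds its redundancy by $P$ plus its expected total training loss on $Q$.

For the corpora constructed below, $O(\log N)$ bits per fact suffice for a ReLU network to fit $N$ facts and all their compositions. One encodes tokens as sign vectors and uses one block per hop. Each fact gets a hidden unit that detects its slot and writes its value.

## 4 REWRITING WITH FICTION

This section defines the rewritings we compare and gives the basic construction. Its principle is the following:

> *First draw a random fictional corpus. Then put the real world in a place that its questions happened to miss.*

**Model of rewriting.** Let $\rho\ge1$ and $0\le s<k$ be integers. A *$(\rho,s)$-rewriting* is a randomized map from the world to the following three objects, over a fixed finite vocabulary.

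1. A layered collection $X$ with at most $\rho nK$ facts per hop. It may contain new entities, new relations and empty slots.
2. A *placement*, which injectively assigns tokens to the real entities and relations so that every real fact belongs to $X$.
3. A finite list $Q$ of questions. Each has a path in $X$ that uses at most $s$ real facts.

The learner sees $(X,Q)$, and the test question is posed in the tokens of the placement. The choice of tokens is immaterial to a learner that treats tokens symmetrically, as standard training from i.i.d. token embeddings does. For such a learner the original names can be kept.

We impose no limit on the computation of the rewriting or on the length of $Q$. When $s=k-1$, the third condition says only that no test question appears in training. For $\Delta\ge1$, the best guarantee that rewriting can provide is

$$A(\rho,s,\Delta)=\sup_{(\rho,s)\text{-rewritings}}\ \ \inf_{\text{learners of redundancy}\,\le\,\Delta}\ \text{accuracy}.\tag{3}$$

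**Simple rewritings.** A rewriting is *oblivious* if it chooses the placement, the invented facts and the questions without reading the world. In an oblivious $(\rho,1)$-rewriting, each answer is obtained by recalling at most one prescribed real fact and applying a map fixed in advance. The fictional rewriting of Park et al. (2026) uses the same kind of operation. Such access does not suffice for the task itself: a procedure that reads one fact answers a two-hop test question with probability at most $2/n$.

**Construction for two hops.** For $\rho\ge6$, set

$$\Lambda=\min\{K,\ln(\rho/2)\},\qquad d=\Big\lfloor\frac{(\rho-1)K\Lambda}{K+\Lambda}\Big\rfloor,\qquad m=\rho nd.\tag{4}$$

1. Draw uniform facts for $\rho n$ heads, $K$ first-hop relations and $\rho K$ second-hop relations. Layers $1$ and $2$ keep $n$ entities each.
2. For each head, ask about $d$ distinct random second-hop relations, each with a random first-hop relation.
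3. Choose a random set $R$ of $K$ second-hop relations. Call a head *free* if none of its questions uses $R$.
4. Choose $n$ free heads at random. Overwrite their facts, and the facts of $R$, with the real world.

If fewer than $n$ heads are free, output the world alone, with no questions.

**Proposition 4.1.** *This is an oblivious $(\rho,1)$-rewriting. Every learner of redundancy at most $\Delta$ has accuracy at least*

$$1-\Big(1+\frac{\Lambda}{K}\Big)\Big(1-2^{-(\Delta+2)/m}\Big)-n^{-1/2}-3e^{-n/4}.\tag{5}$$

Appendix A.2 gives the proof. Overwriting leaves the law of the corpus unchanged, and the test question looks like a random question that was not asked. Compression controls the error on such questions.

As a numerical example, take $n=500$, $K=5$ and $\rho=100$, so that $m\approx10^7$. Every learner that wastes at most one bit per fact of $X$ then has accuracy above $0.89$.

## 5 LEARNING FROM FICTION

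We now determine how good a guarantee any rewriting can give. The limit comes from the following strategy for the learner:

> *Guess several locations of the real world, store the guesses, and fail on all of them.*

**Two hops.** Define

$$\Psi(\theta)=\begin{cases}e^{-\theta},&0\le\theta\le1,\\ 1/(e\theta),&\theta\ge1.\end{cases}$$

**Theorem 5.1.** *Let $k=2$, and let $n,K,\rho\to\infty$ with $\log\rho=o(K)$ and $K=o(n)$. If $\Delta/(n\rho^2\log\rho)\to\theta\in[0,\infty)$, then*

$$A(\rho,1,\Delta)\longrightarrow\Psi(\theta).\tag{6}$$

*Oblivious rewritings attain the limit.*

Appendix A.4 gives the proof. One guess of the real heads costs about $n\log\rho$ bits and covers a $\rho^{-2}$ fraction of the plausible questions. A learner can therefore afford $\theta\rho^2$ guesses, which leave a fraction $e^{-\theta}$ uncovered. Proposition 4.1 shows that no other use of the bits does more harm. When $\theta>1$, the optimal rewriting protects only a fraction $1/\theta$ of the second-hop relations.

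The supremum in (6) includes rewritings that read the whole world and solve every test question internally. They achieve no more than a rewriting that recalls one fact at a time.

If the learner wastes $\delta$ bits on each of the $2\rho nK$ facts, then $\theta=2\delta K/(\rho\log\rho)$. The required ratio of fiction to fact thus does not depend on $n$.

**Many hops.** For longer chains, the difference $k-s$ measures the rewriting-pretraining gap. It counts how many more real facts the learner must combine than any statement does.

**Theorem 5.2.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For all $n,K\ge1$, $1\le s<k$, $\rho\ge C$ and $\Delta\ge1$, put*

$$D=\rho^{s+1}\Big(K+\frac{n}{K^{k-s-1}}\Big).$$

*(i) If $\Delta\le cD$, then $A(\rho,s,\Delta)\ge1-\varepsilon$, and an oblivious rewriting achieves this.*

*(ii) If $\Delta\ge CD\log(\rho K)$, then $A(\rho,s,\Delta)\le\varepsilon$.*

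Appendix A.5 gives the proof. Substituting $\Delta=\delta k\rho nK$ places the threshold at

$$\rho^s\approx\delta\cdot\min\{n,\ K^{k-s}\},\tag{7}$$

up to constants and the factor $\log(\rho K)$. The price of the gap grows exponentially until it saturates at $n$. The reason is that deep layers are cheap to locate: about $n/K^\ell$ real heads already reach a constant fraction of layer $\ell$.

For fixed $k$, $K$, $\delta$ and $\varepsilon$, a constant-factor expansion with one real fact per statement forces $k$-hop composition in worlds of every size.

**Both ingredients are needed.** Our constructions invent facts, and they also put real facts into chains. Neither step suffices alone.

**Proposition 5.3.** *(i) Without invented facts, $A(1,s,1)=0$. This remains true if one adds statements, other than test questions, whose answers are fixed functions of $X$.*

*(ii) Without real facts in the chains, $A(\rho,0,\rho nK+1)=0$ for every $\rho$.*

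Appendix A.6 gives the proof. Part (i) covers fixed paraphrases, reversals and identity statements. These can help a particular learner, but compression alone does not explain why.

Part (ii) applies even when $X$ is exactly as in our constructions. Two corpora can therefore require storing the same facts, while only one of them forces generalization.

**Other rules and imperfect fiction.** Consider $k$ sorts with $K$ real *records* each. Record $(\ell,a)$ has law $\mu_{\ell,a}$ on a finite set, independently of the others. A question names one record of each sort and carries a side input from a finite set. Its answer is any fixed function of the records and the side input. The test question is uniform among those naming only real records.

Suppose the rewriting can sample from laws satisfying $\nu_{\ell,a}\ge\gamma\mu_{\ell,a}$ pointwise, for some $\gamma\in(0,1]$. It gives each real record a group of $\rho$ names and places the record under a random one. It fills the other names with independent draws from $\nu_{\ell,a}$, and $X$ is the resulting list of records. It then draws $m$ independent uniform questions and deletes those naming more than $s$ real records.

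**Proposition 5.4.** *Let $\beta=\binom{k}{s+1}\rho^{-(s+1)}$. Every learner of redundancy at most $\Delta$ has test error at most*

$$\Big(\frac2\gamma\Big)^{k}\Big(\frac{\Delta+2}{m}+\beta\Big)+\frac{2(s+1)m\beta}{K}+ke^{-\gamma\rho/8}.\tag{8}$$

Appendix A.7 gives the proof. The laws $\mu_{\ell,a}$ may be point masses. For instance, when questions compare ages that take $v$ values, uniform fiction gives $\gamma=1/v$ for every fixed assignment of ages.

For composition, a record is the whole table of a relation and the side input is the head. Renaming then handles fixed worlds, provided that questions and answers are also translated.

**Proposition 5.5.** *Fix any world whose relations are bijections. There is a rewriting, using at most $s$ real facts per statement, together with a translation of questions and answers that does not read the world. For every test question, a learner of redundancy at most $\Delta$ has translated error at most (8), with $\gamma=1$ and with $K^k$ in place of $K$.*

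Appendix A.8 gives the proof.

## 6 CONCLUSION

Fictional rewriting can turn compression into out-of-distribution generalization, whatever the architecture and optimizer. We determined the optimal guarantee exactly for two hops, and its threshold up to a logarithmic factor for any number of hops.

The results have limits. The sharp bounds concern independent random facts, and the guarantees need fiction that resembles the facts as they are presented. We assume that training reaches a small description length, and do not prove that gradient descent does so. The converses concern the worst learner, so a particular network may benefit from far less fiction, as in the experiments of Park et al. (2026). Removing the logarithmic gap in Theorem 5.2 remains open.

## A PROOFS

### A.1 From redundancy to accuracy on a draft

We compare the actual corpus with a simpler random corpus, called the *draft*. A learner is extended arbitrarily to corpora that the rewriting never produces.

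**Lemma A.1.** *Let $(X^\circ,Q^\circ)$ be a random corpus, and let $U$ be a fixed distribution on questions that have answers in $X^\circ$. Suppose that, for some $m>0$ and $\beta\ge0$, every function $\varphi$ from questions to $[0,1]$ satisfies*

$$\mathbb E\Big[\prod_{q\in Q^\circ}\varphi(q)\ \Big|\ X^\circ\Big]\le(\mathbb E_U\varphi+\beta)^m.\tag{9}$$

*Suppose the actual corpus $Y$ equals the draft on an event $S$ of probability $1-\eta>0$. Take a learner with redundancy at most $\Delta$ on $Y$, and let $p^\circ$ be its output on the draft. Then*

$$\mathbb E\,\mathbb E_{q\sim U}\,p^\circ(X^\circ(q)\mid q)\ \ge\ 2^{-(\Delta+2)/m}-\beta-\eta.$$

*Proof.* Couple the two runs so that $p^\circ=\hat p$ on $S$. Write $L=L(\hat p;Y)$ and $c(p,x)=\mathbb E_{q\sim U}\,p(x(q)\mid q)$. Let $H_1$ and $H_0$ be the entropies of $X$ given $S$ and given its complement.

Kraft's inequality gives $\sum_{x,p}2^{-|p|}p(x)\le1$. Gibbs' inequality then gives $\mathbb E[L\mid S^c]\ge H_0$ when $\eta>0$. Also $H(X)\le1+(1-\eta)H_1+\eta H_0$. Hence

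$$\mathbb E[L\mid S]-H_1\le\frac{\Delta+1}{1-\eta}.\tag{10}$$

Let $P^\circ$ be the law of the draft and $P_S$ the law of $Y$ given $S$. Define

$$\Gamma(x,Q)=P^\circ(Q\mid x)\sum_p\frac{2^{-L(p;x,Q)}}{(c(p,x)+\beta)^m}.$$

Terms with zero denominator are omitted, since by (9) their numerators vanish almost surely. By (9) and Kraft's inequality, $\Gamma$ has total mass at most one. Thus $\mathbb E[\log(\Gamma(Y)/P_S(Y))\mid S]\le0$. Keeping only the term $p=\hat p$ gives

$$m\,\mathbb E\Big[\log\frac1{c(\hat p,X)+\beta}\,\Big|\,S\Big]\le\mathbb E[L\mid S]-H_1+\mathbb E\Big[\log\frac{P_S(Q\mid X)}{P^\circ(Q\mid X)}\,\Big|\,S\Big].$$

By the chain rule, the last term is at most $\mathrm{KL}(P_S\|P^\circ)\le\log\frac1{1-\eta}\le\frac1{1-\eta}$.

Put $a=(\Delta+2)/m$. Using (10) and Jensen's inequality,

$$\mathbb E[c(p^\circ,X^\circ)+\beta]\ge(1-\eta)2^{-a/(1-\eta)}\ge2^{-a}-\eta.$$

The last step holds because $x\mapsto x2^{-a/x}$ has derivative $(1+y)e^{-y}\le1$, where $y=a\ln2/x$. □

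### A.2 Proof of Proposition 4.1

We prove a version that protects only $K'\le K$ of the real second-hop relations. The proposition is the case $K'=K$. Put

$$J=(\rho-1)K+K',\quad\Lambda=\min\{K',\ln(\rho/2)\},\quad d=\Big\lfloor\frac{(J-K')\Lambda}{K'+\Lambda}\Big\rfloor,\quad m=\rho nd.$$

Among the $\rho K$ second-hop tokens, reserve $K-K'$ for the unprotected real relations and never ask about them. Run the construction on the other $J$ tokens, with $|R|=K'$. We show that the accuracy on test questions with a protected relation is at least (5), with $\Lambda/K'$ in place of $\Lambda/K$.

No real head has a question that uses a real second-hop relation, so this is a $(\rho,1)$-rewriting. It is oblivious by construction.

**Claim 1: there are enough free heads.** Let $N_i$ be the set of $d$ relations chosen for head $i$. Given $R$, heads are free independently, each with probability

$$\pi=\prod_{j=0}^{d-1}\Big(1-\frac{K'}{J-j}\Big)\ge\exp\Big(-\frac{dK'}{J-d-K'}\Big)\ge e^{-\Lambda}\ge\frac2\rho.$$

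Here we used $\ln(1-x)\ge-x/(1-x)$ and $d(K'+\Lambda)\le(J-K')\Lambda$. The number $\Phi$ of free heads is therefore binomial with mean $\bar\Phi=\rho n\pi\ge2n$. By the Chernoff bound, $S=\{\Phi\ge n\}$ fails with probability $\eta\le e^{-n/4}$.

Let the draft be the corpus after steps 1 and 2. The overwritten slots are chosen independently of the draft's values, and the real values are independent and uniform. We may therefore couple the world with the draft so that overwriting changes nothing on $S$.

**Claim 2: the draft satisfies (9) with $\beta=0$.** Let $U$ be uniform on the questions $(i,r,j)$ with $j$ among the $J$ tokens. Let $\varphi_{ij}$ be the average of $\varphi(i,r,j)$ over $r$. Maclaurin's inequality, followed by the inequality of arithmetic and geometric means, gives

$$\mathbb E\prod_{q\in Q^\circ}\varphi(q)=\prod_i\mathbb E\prod_{j\in N_i}\varphi_{ij}\le\prod_i\Big(\frac1J\sum_j\varphi_{ij}\Big)^d\le(\mathbb E_U\varphi)^m.$$

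The questions are independent of $X^\circ$, so (9) follows.

**Claim 3: the test question is hidden.** On $S$, condition on $(Q^\circ,R)$ and average over the choice of real heads. The test pair $(i,j)$ is then uniform on the product of the free heads with $R$. Use the same rule off $S$, with an arbitrary pair if $\Phi=0$.

For $\Phi>0$, the conditional mass of $(i,j)$ is $\mathbf 1[i\text{ free},\,j\in R]/(\Phi K')$. Replacing $\Phi$ by $\bar\Phi$ defines another joint probability law of $(Q^\circ,R,i,j)$. The total variation distance between the two laws is at most

$$\tfrac12\,\mathbb E|\Phi/\bar\Phi-1|\le n^{-1/2}.$$

Under the new law, summing over $R$ gives $(Q^\circ,i,j)$ the mass

$$P^\circ(Q^\circ)\,\mathbf 1[j\notin N_i]\,\frac{\pi K'}{J-d}\cdot\frac1{\bar\Phi K'}=P^\circ(Q^\circ)\,\frac{\mathbf 1[j\notin N_i]}{\rho n(J-d)}.$$

The facts $X^\circ$ and the uniform first-hop relation are independent of these variables. So under the new law the draft keeps its distribution. Given the draft, the test question has density at most $J/(J-d)\le1+\Lambda/K'$ with respect to $U$.

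Combining the three claims with Lemma A.1, the actual error is at most

$$\eta+n^{-1/2}+(1+\Lambda/K')\big(1-2^{-(\Delta+2)/m}+\eta\big).$$

Since $\Lambda\le K'$, the stated bound follows. □

### A.3 A learner that fails selectively

**Lemma A.2.** *Put*

$$g=k-s-1,\quad t=\lceil n/K^g\rceil,\quad b=\lceil t\log(e\rho K^g)+kK\log(e\rho)\rceil,\quad T=\lfloor(\Delta-1)/b\rfloor.$$

*For every $(\rho,s)$-rewriting there is a learner with zero training loss and redundancy at most $\Delta$ that satisfies both of the following.*

*(a) If $T\ge1$, its accuracy is at most $\sqrt{k\rho^{s+1}/T}$.*

*(b) If $g=0$, its accuracy is at most $\Psi(T/\rho^{s+1})$.*

*Proof.* The *suffix* of a question consists of the entity that its path visits in layer $g$, together with its last $s+1$ relations.

Let $Z$ consist of the placement and an independent uniform set of $t$ real heads. Let $B(Z)$ be the set of suffixes of real questions that start from these heads. A question with suffix in $B(Z)$ uses at least $s+1$ real facts, so it is not in $Q$.

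**Description.** A real head has at least $K$ facts, and at most $\rho n$ heads of $X$ have that many. A real relation has at least $n$ facts, and at most $\rho K$ relations per hop have that many. Given $X$, the set $B(Z)$ is determined by the $t$ heads and the $k$ sets of real relations. It can therefore be described in $b$ bits, because

$$\binom{\rho n}{t}\binom{\rho K}{K}^k\le(e\rho K^g)^t(e\rho)^{kK}.$$

**Learner.** Given $Y$, draw $Z_1,\dots,Z_T$ independently from the conditional law of $Z$. Output a model that stores $X$ in a Shannon code, followed by the $T$ descriptions of the sets $B(Z_j)$.

The model assigns probability one to $X$. On a question whose suffix lies in some $B(Z_j)$, it outputs a symbol that is never correct. It answers every other question by following its path in $X$.

Each $(Y,Z_j)$ has the same law as $(Y,Z)$. Almost surely, then, no training question is affected. The training loss is zero, and the redundancy is at most $1+Tb\le\Delta$.

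**Accuracy.** Put $M=nK^{s+1}$ and $p_u=\Pr[u\in B(Z)\mid Y]$. A suffix with $p_u>0$ consists of a filled slot of hop $g+1$ and $s$ relations with at least $n$ facts each. There are at most $\rho nK(\rho K)^s=\rho^{s+1}M$ such suffixes.

We may generate the test question by drawing its head uniformly from the $t$ heads in $Z$. Let $w(u)$ be the probability that its suffix is $u$, given $(Y,Z)$. Then

$$\text{accuracy}\le\mathbb E\sum_u w(u)(1-p_u)^T.\tag{11}$$

For (b), we may assume $T\ge1$. Here $t=n$, and $w(u)=1/M$ on $B(Z)$. So (11) is at most $M^{-1}\mathbb E\sum_u f(p_u)$, where $f(x)=xe^{-Tx}$ and $\sum_up_u=M$.

The function $\bar f(x)=f(\min\{x,1/T\})$ is concave and dominates $f$. Pad the sum with zeros to $\rho^{s+1}M$ terms. Jensen's inequality bounds the accuracy by

$$\rho^{s+1}\bar f(\rho^{-(s+1)})=\Psi(T/\rho^{s+1}).$$

For (a), note that $\mathbb E\sum_uw(u)^2$ is the probability that two conditionally independent test questions have the same suffix. Their heads and first $g$ relations all agree with probability $1/(tK^g)\le1/n$. Otherwise their paths can meet in layer $g$ only if, at some hop, they read different slots with equal values. This has probability at most $g/n$ over the world.

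The last $s+1$ relations agree with probability $K^{-(s+1)}$, independently. Hence $\mathbb E\sum_uw(u)^2\le k/M$. Since $w$ is supported on $B(Z)$, the Cauchy–Schwarz inequality bounds the square of (11) by

$$\frac kM\,\mathbb E\sum_up_u(1-p_u)^{2T}\le\frac kM\cdot\frac{\rho^{s+1}M}{2eT}.\qquad\square$$

### A.4 Proof of Theorem 5.1

For the upper bound, apply Lemma A.2(b) with $k=2$ and $s=1$. Here

$$b=\lceil(n+2K)\log(e\rho)\rceil=(1+o(1))\,n\log\rho.$$

Thus $T/\rho^2\to\theta$, and continuity of $\Psi$ gives $\limsup A\le\Psi(\theta)$.

For the lower bound, let $\lambda=\max\{1,\theta\}$ and apply Appendix A.2 with $K'=\lceil K/\lambda\rceil$. Eventually $\Lambda=\ln(\rho/2)=o(K')$, so

$$m=(1+o(1))\,\lambda n\rho^2\ln\rho\qquad\text{and}\qquad2^{-(\Delta+2)/m}\to e^{-\theta/\lambda}.$$

The test question uses a protected relation with probability $K'/K\to1/\lambda$. Hence $\liminf A\ge e^{-\theta/\lambda}/\lambda=\Psi(\theta)$. □

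### A.5 Proof of Theorem 5.2

Let $g=k-s-1$. In Lemma A.2 we have $b=O_k\big((K+n/K^g)\log(\rho K)\big)$. For large $C$, the hypothesis of (ii) therefore gives $T\ge k\rho^{s+1}/\varepsilon^2$. Part (ii) follows from Lemma A.2(a).

For (i), first suppose $K\ge n/K^g$, so that $D\le2K\rho^{s+1}$. Apply Proposition 5.4 with relation tables as records, $\gamma=1$ and $m=\lfloor\varepsilon K/(8k\beta)\rfloor$. This is an oblivious $(\rho,s)$-rewriting. For large $\rho$ we have $m=\Omega_{k,\varepsilon}(D)$, and the middle term of (8) is at most $\varepsilon/4$. Since $\Delta+2\le3cD$, the other terms total at most $3\varepsilon/4$ when $c$ is small and $C$ is large.

Now suppose $K<n/K^g$, so that $D\le2\rho^{s+1}n/K^g$. Set

$$\xi=\frac{\varepsilon}{14k},\qquad x_\ell=\frac{\xi^{\ell+1}n}{K^\ell}\quad(0\le\ell\le g),\qquad x_\ell=0\quad(\ell>g),$$

$$\rho'=\lfloor\rho/2\rfloor,\qquad\beta'=\binom k{s+1}(\rho')^{-(s+1)},\qquad m=\lfloor\xi x_g/\beta'\rfloor.$$

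Again $m=\Omega_{k,\varepsilon}(D)$ for large $\rho$.

**Construction.** The draft has $n+\lfloor x_\ell\rfloor\le2n$ entities in layer $\ell$ and $\rho'K$ relations per hop. All its slots have independent uniform values, and it has $m$ independent uniform questions. It respects the budget of $\rho nK$ facts per hop. It satisfies (9) with $U$ uniform and $\beta=0$.

Independently, choose a uniform set $R_\ell$ of $K$ relations in each hop. Call a question *heavy* if more than $s$ of its relations lie in these sets. The expected number of heavy questions in the draft is at most $m\beta'\le\xi x_g$.

We now choose the sets $I_\ell$ of invented entities, working backwards. Put $I_\ell=\emptyset$ for $\ell>g$. For $\ell=g,\dots,0$, collect every entity of layer $\ell$ that

- lies on the path of a heavy question of the draft, or
- is sent into $I_{\ell+1}$ by some relation in $R_{\ell+1}$.

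If more than $x_\ell$ entities are collected, the construction fails and outputs the world alone. Otherwise, add further entities in a fixed order to obtain a set $I_\ell$ of size $\lfloor x_\ell\rfloor$.

The complement $V_\ell$ of $I_\ell$ has exactly $n$ entities. Call the slots in $\bigcup_\ell V_{\ell-1}\times R_\ell$ the *hole*. Place the real entities on the sets $V_\ell$ and the real relations on the sets $R_\ell$, in a fixed order. Overwrite the hole with the real facts.

**Claim 1: overwriting preserves the law and gives a $(\rho,s)$-rewriting.** Condition on success, the questions, the sets $R_\ell$ and $I_\ell$, and all values outside the hole. By the second rule, every hole slot of hop $\ell$ has its draft value in $V_\ell$.

Conversely, fill each such slot with any element of $V_\ell$. Heavy paths lie in $I_0,\dots,I_g$, so their first $g+1$ hops avoid the hole and do not change. By backward induction, the entities sent into $I_{\ell+1}$ by $R_{\ell+1}$ do not change either. The construction therefore returns the same sets.

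It follows that the values in the hole are conditionally independent and uniform on the sets $V_\ell$. This is the law of the real world. We may thus couple the world with the draft so that overwriting changes nothing on success.

A heavy question can use real facts only in its last $k-g-1=s$ hops. Any other question contains at most $s$ real relations. So the output is an oblivious $(\rho,s)$-rewriting.

**Claim 2: failure has probability at most $3k\xi$.** Fix $\ell\le g$. Reveal the questions, the sets $R_j$, the heavy paths, and all values in hops $\ell+2,\dots,k$. This determines whether the earlier steps succeeded and, if they did, determines $I_{\ell+1}$.

The slots of hop $\ell+1$ at entities off the heavy paths remain uniform. Counting zero after an earlier failure, the expected number of entities collected at step $\ell$ is at most

$$m\beta'+2nK\cdot\frac{x_{\ell+1}}n\le3\xi x_\ell.$$

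Markov's inequality bounds the probability of failure at this step by $3\xi$. There are at most $k$ steps.

**Claim 3: the test question is hidden.** Form a question $q^\circ$ from a uniform head of the draft and uniform elements of $R_1,\dots,R_k$. The sets $R_\ell$ are uniform and independent of the draft, so $q^\circ$ has law $U$ and is independent of the draft.

On success, let the test question be $q^\circ$ if its head lies in $V_0$. Otherwise, redraw the head uniformly from $V_0$. This gives the correct test distribution, and a redraw has probability at most $x_0/n=\xi$.

By the three claims and Lemma A.1, the error is at most

$$\frac{\Delta+2}m+2\cdot3k\xi+\xi\le\frac{3cD}m+\frac\varepsilon2.$$

This is at most $\varepsilon$ for small $c$. □

### A.6 Proof of Proposition 5.3

(i) When $\rho=1$, every fact of $X$ is real, so $Q$ is empty. Store $X$ in a Shannon code and fail on every $k$-hop question of the world. The redundancy is at most one. Any added statement whose answer is a fixed function of $X$ can be answered from the stored facts at no further cost.

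(ii) Store $X$, followed by one bit for each fact of the last hop that records whether a training path uses it. Answer a question correctly when its last fact is marked, and fail otherwise. The training loss is zero and the redundancy is at most $\rho nK+1$. Since $s=0$, no real fact is marked. □

### A.7 Proof of Proposition 5.4

Given $X$ and the placement, each drawn question is deleted with probability at most $\beta$. Hence the actual corpus satisfies (9) with $U$ uniform. Lemma A.1 with $\eta=0$ bounds the expected error under $U$ by $(\Delta+2)/m+\beta$.

Write $\nu_{\ell,a}=\gamma\mu_{\ell,a}+(1-\gamma)\nu'_{\ell,a}$ for some law $\nu'_{\ell,a}$. Mark the real name in each group. Also mark each name whose record was drawn from the component $\mu_{\ell,a}$. The number of marks in a group stochastically dominates $\mathrm{Bin}(\rho,\gamma)$. It is therefore below $\gamma\rho/2$ with probability at most $e^{-\gamma\rho/8}$.

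Fix the $k$ groups named by the test question $q^*$. Form a list $Q'$ from the same $m$ draws as $Q$, but delete only those questions that name more than $s$ real records *outside these groups*.

The two lists differ only if some draw names one of the $k$ tested records and $s$ other real records. Hence

$$\Pr[Q\ne Q']\le m\cdot\frac k{K\rho}\binom{k-1}s\rho^{-s}=\frac{(s+1)m\beta}K=:\kappa.$$

The list $Q'$ does not depend on which names are real within the tested groups. Moreover, the marked records of a group are independent and identically distributed. Given $X$, $Q'$ and the marks, the $k$ real names are thus independent and uniform among the marked names of their groups.

Let $q^\dagger$ use fresh uniform marked names from these groups, with a uniform side input. Then $(X,Q',q^*)$ and $(X,Q',q^\dagger)$ have the same law. For the learner trained on $(X,Q)$, the errors on $q^*$ and $q^\dagger$ therefore differ by at most $2\kappa$.

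When every tested group has at least $\gamma\rho/2$ marks, $q^\dagger$ has density at most $(2/\gamma)^k$ relative to a uniform question on these groups. Averaging over the tested groups turns that uniform law into $U$, which gives (8). □

### A.8 Proof of Proposition 5.5

Let $f_{\ell,r}$ be the bijection defined by relation $r$ of hop $\ell$. For each word $a\in[K]^k$, draw independent uniform permutations $\sigma_{a,0},\dots,\sigma_{a,k}$ of the layers. Define

$$\tilde f_{\ell,a}=\sigma_{a,\ell}\circ f_{\ell,a_\ell}\circ\sigma_{a,\ell-1}^{-1}.$$

For fixed $\sigma_{a,0}$, the map $(\sigma_{a,1},\dots,\sigma_{a,k})\mapsto(\tilde f_{1,a},\dots,\tilde f_{k,a})$ is a bijection. The tables $\tilde f_{\ell,a}$ are therefore independent uniform permutations, and they are independent of all the $\sigma_{a,0}$. Each of their entries is computed from one real fact.

Shuffle the $K^k$ tables of each hop independently, and use them as the real records in Proposition 5.4. Translate the question $(e_0,a)$ into the question with head $\sigma_{a,0}(e_0)$ and records $\tilde f_{1,a},\dots,\tilde f_{k,a}$. Translate the answer back by $\sigma_{a,k}^{-1}$.

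The inner permutations cancel, so a correct answer translates to a correct answer. The translated question is a uniform test question, independent of the shuffled records. Proposition 5.4 gives the bound. □
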